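\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\bq}{\mathbf q}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{\boldsymbol\ell}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Exact Price of Anarchy in Algorithmic Matching\\ of Romantic Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dating site that earns from returning users has a reason to withhold the best matches. Abeliuk, Elbassioni, Rahwan, Cebrian and Rahwan modeled this conflict as an offline fractional matching problem in which each user's probability of returning is a twice-differentiable, strictly concave function of utility that vanishes at utilities $0$ and $1$. They proved a lower bound on the price of anarchy, the fraction of the optimal welfare that such a site must deliver. Under the same assumptions, we determine the price of anarchy exactly, for every number of users and every choice of their return functions. The worst case needs only one potential partner, shared among all users. We also give the best bound that does not depend on the size of the market. It is always strictly larger than the earlier one, and for the return function $u(1-u)$ it raises the guarantee from $0.1815$ to $5(3-\sqrt5)/8\approx0.4775$. Finally, we treat the same authors' model of competing sites, whose objective need not be concave. For $m\ge2$ identical users with a fixed return function, and a small probability $\epsilon$ of winning back a lost user, the price of anarchy is $\Theta(\epsilon^{2/3}+\sqrt{\epsilon/m})$. In the worst case, therefore, strong competition drives it to zero.
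\end{abstract}

The users of a dating site hope to stop needing it, while the site depends on their coming back. A very poor match may drive a user away, and a very good one may do the same. A site that optimizes engagement will therefore aim for something in between. It also decides who gets access to sought-after partners, and it may give them to the users who are easiest to retain rather than to those who would benefit most.

Abeliuk et al.~\cite{AERCR} measured the resulting loss by a price of anarchy: the worst ratio between the welfare of an engagement-maximizing matching and that of an optimal one. Their main theorem bounds this ratio from below by a constant that depends on how users react to their matches, but not on how many users there are. The theorem comes without a matching upper bound. In their basic example it places the ratio above $0.1815$, whereas a market with one user shows only that the ratio is at most $1/2$. The theorem also does not cover their model of competing sites. This leaves the following question:

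\emph{Exactly how much welfare can an engagement-maximizing site destroy, and does competition limit the damage?}

We answer the first part under the assumptions of~\cite{AERCR}, for every finite population of possibly different users (Theorem~\ref{t:exact}). The main step decomposes an arbitrary market into markets with a single contested partner. The resulting formula yields the optimal size-independent constant, which is found by one-dimensional minimization (Theorem~\ref{t:large}). We then extend the method to non-concave objectives and answer the second part for identical users and strong competition (Theorem~\ref{t:comp}). All proofs are in the Supplementary Information.

\section{The Matching Model}

We use the offline model of~\cite{AERCR}. There are $m\ge1$ men, whom we call users, and $n\ge1$ women. The quality of the pair $(i,j)$ is $w_{ij}\in[0,1]$. The site matches this pair with probability $x_{ij}$, subject to
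\begin{equation}\label{eq:feas}
x_{ij}\ge0,\qquad \sum_j x_{ij}\le1\ \text{ for all } i,\qquad \sum_i x_{ij}\le1\ \text{ for all } j .
\end{equation}
User $i$ obtains utility $u_i=\sum_j w_{ij}x_{ij}\in[0,1]$. For a nonnegative vector, we write $|\bu|=\sum_i u_i$. A \emph{fair} site maximizes the welfare $|\bu|$, and we denote its optimal value by $\OPT(\bw)$.

\subsection{Modeling an Engagement-Driven Site}

After receiving utility $u$, user $i$ returns with probability $q_i(u)$. As in~\cite{AERCR}, each function $q_i:[0,1]\to[0,1]$ satisfies:
\begin{itemize}
\item[(A1)] $q_i(0)=q_i(1)=0$;
\item[(A2)] $q_i$ is twice differentiable on $[0,1]$;
\item[(A3)] $q_i$ is strictly concave on $[0,1]$.
\end{itemize}
In the two-state Markov chain of~\cite{AERCR}, the long-run probability that user $i$ is on the site is $\pi_i=q_i/(1+q_i)$. A \emph{selfish} site maximizes $\sum_i\pi_i(u_i)$ subject to~\eqref{eq:feas}.

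Since $t\mapsto t/(1+t)$ is strictly increasing and concave, $\pi_i$ is strictly concave. The \emph{marginal engagement}
\[
g_i(u):=\pi_i'(u)=\frac{q_i'(u)}{(1+q_i(u))^2}
\]
is therefore continuous and strictly decreasing. It starts at $g_i(0)=q_i'(0)>0$ and vanishes at the peak $a_i\in(0,1)$ of $q_i$. We put $\bq=(q_1,\dots,q_m)$, $\bg=(g_1,\dots,g_m)$ and $H=\max_i q_i'(0)$.

\begin{definition}[Price of Anarchy]\label{d:poa}
$\PoA(\bq)$ is the infimum of $|\widehat\bu|/\OPT(\bw)$ over all nonzero $\bw\in[0,1]^{m\times n}$ and all utility vectors $\widehat\bu$ that are optimal for the selfish site under $\bw$.
\end{definition}

Larger values are better for the users. The main theorem of~\cite{AERCR} states that
\begin{equation}\label{eq:old}
\PoA(\bq)\ge L/2,\qquad\text{where } L=\min_i g_i^{-1}(c)\ \text{ and } c>0 \text{ solves } c=HL/2 .
\end{equation}

\section{Exact Bounds on the Price of Anarchy}

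Our main result replaces~\eqref{eq:old} by an equality. For a nonzero vector $\by\in\prod_i[0,a_i]$, let
\begin{equation}\label{eq:Z}
Z(\by):=\frac{\sum_i y_i\,g_i(y_i)}{\min_i g_i(y_i)},
\end{equation}
with $Z(\by)=\infty$ if the denominator is zero. When $Z(\by)\le1$, it is the optimal welfare of a market with one woman in which the selfish site chooses the utilities $\by$. Define
\begin{equation}\label{eq:P}
P(\bg):=\inf_{\by\in\prod_i[0,a_i],\ \by\ne\mathbf 0}\ \frac{|\by|}{\min\{1,Z(\by)\}} .
\end{equation}

\begin{theorem}\label{t:exact}
For all $m,n\ge1$ and every $\bq$ satisfying (A1)--(A3),
\[
\PoA(\bq)=P(\bg).
\]
In particular, the price of anarchy does not depend on the number of women. Moreover, for every nonempty compact, convex and downward-closed set $U\subseteq[0,1]^m$, the maximizer $\widehat\bu$ of $\sum_i\pi_i(u_i)$ over $U$ satisfies $|\widehat\bu|\ge P(\bg)\max_{\bz\in U}|\bz|$.
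\end{theorem}

Two conclusions follow. First, an intricate pattern of compatibilities is never worse than a contest for one partner. Second, the guarantee survives additional constraints on the matching, such as exposure limits, provided that the achievable utilities remain convex and downward closed.

The formula simplifies in large markets. Let
\begin{equation}\label{eq:Gamma}
F_i(v):=v+(1-v)\frac{g_i(v)}{H},\qquad
\Gamma(\bq):=\min_i\ \min_{0\le v\le a_i}F_i(v).
\end{equation}
The two terms of $F_i$ describe the worst case. User $i$ has a perfect partner but receives only utility $v$. The rest of her availability is spread over many poorly suited users, whose marginal engagement is almost $H$. Together they gain about $(1-v)g_i(v)/H$.

\begin{theorem}\label{t:large}
Let $\bq$ satisfy (A1)--(A3), and write $\Gamma=\Gamma(\bq)$.
\begin{itemize}
\item[(a)] $\PoA(\bq)\ge\Gamma>L/2$.
\item[(b)] If $\bq^{(r)}$ consists of $r$ copies of each user, then $\Gamma\le\PoA(\bq^{(r)})\le\Gamma+O(1/r)$, where the implied constant depends on $\bq$. Thus $\Gamma$ is the best bound that depends only on the set of return functions present.
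\item[(c)] Suppose that all $m$ users have the same fixed return function $q$. Let $v^*$ be the largest minimizer in~\eqref{eq:Gamma}, and let $\lambda=2H-q''(0)/H>0$. Then, as $m\to\infty$,
\[
\PoA(\bq)=\Gamma+\frac{\lambda(\Gamma-v^*)^2}{m}+o\!\left(\frac1m\right).
\]
\end{itemize}
\end{theorem}

\begin{example}
Let every user have $q(u)=u(1-u)$, so that $H=1$, $a=1/2$ and $\lambda=4$. With $s=1/2-v$,
\[
F(v)=v+\frac{s+2s^2}{(5/4-s^2)^2}.
\]
The fraction is a power series in $s$ with nonnegative coefficients, so $F$ is strictly convex on $[0,1/2]$. At $v^*=(3-\sqrt5)/2$ we have $g(v^*)=(\sqrt5-1)/8$ and $g'(v^*)=-(2\sqrt5+1)/4$. Hence $F'(v^*)=1-g(v^*)+(1-v^*)g'(v^*)=0$, and
\[
\Gamma=\frac{5(3-\sqrt5)}{8}\approx0.4775,\qquad
\PoA(\bq)=\Gamma+\frac{7-3\sqrt5}{8m}+o\!\left(\frac1m\right).
\]
The bound~\eqref{eq:old} gives $0.1815$ for this function~\cite[Example 1]{AERCR}.
\end{example}

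\begin{example}
For fixed $m$, Theorem~\ref{t:exact} can exceed~\eqref{eq:old} by an arbitrarily large factor. Let every user have $q(u)=\sqrt{u+\delta}-(1-u)\sqrt\delta-u\sqrt{1+\delta}$, where $0<\delta\le1/32$. On $[0,1/32]$,
\[
\frac1{16\sqrt{u+\delta}}\le g(u)\le\frac1{2\sqrt{u+\delta}} .
\]
Since $u/\sqrt{u+\delta}$ is increasing, $Z(\by)\le 8m\max_i y_i$ whenever $|\by|\le1/32$. Therefore $\PoA(\bq)\ge\min\{1/32,1/(8m)\}$ for every such $\delta$. On the other hand, $HL^2/2=Lg(L)\le\pi(L)\le1/2$ and $H\ge1/(4\sqrt\delta)$, so $L/2\le\delta^{1/4}$.
\end{example}

\subsection{The Limits of the Invisible Hand}

To model competition, Abeliuk et al.\ let a user who wants another date leave for a rival site with probability $1-u$. The site wins such a user back with probability $\epsilon$ per step, so a small $\epsilon$ means strong competition. For identical users, the site now maximizes $\sum_i p(u_i)$, where
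\begin{equation}\label{eq:p}
p(u)=\frac{q(u)}{1+q(u)+q(u)(1-u)/\epsilon}.
\end{equation}
This function need not be concave. We write $\PoA_\epsilon$ for the quantity in Definition~\ref{d:poa} under this objective.

Lemma~1 of~\cite{AERCR} shows that the maximizer of $p$ tends to $1$ as $\epsilon\to0$. Thus the site wants to serve an isolated user almost perfectly. Our next result shows that this does not protect welfare once two users want the same partner.

\begin{theorem}\label{t:comp}
Fix $q$ satisfying (A1)--(A3), shared by $m\ge2$ users, and let $n\ge1$. Put $\eta=\epsilon/q'(0)$ and
\[
\Phi:=\min_{Y>0}\left\{Y+\frac{\eta+Y/(m-1)}{\sqrt Y}\right\}.
\]
\begin{itemize}
\item[(a)] There is $\epsilon_0>0$, depending only on $q$, such that $\Phi/20\le\PoA_\epsilon\le10\,\Phi$ for all $0<\epsilon\le\epsilon_0$. In this range,
\[
\PoA_\epsilon=\Theta\!\left(\epsilon^{2/3}+\sqrt{\epsilon/m}\right),
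\]
with constants depending only on $q$.
\item[(b)] If $\epsilon\to0$ and $m\to\infty$, then $\PoA_\epsilon/\Phi\to1$. If also $m\epsilon^{1/3}\to\infty$, then
\[
\PoA_\epsilon=(3+o(1))\left(\frac{\epsilon}{2q'(0)}\right)^{2/3}.
\]
\end{itemize}
The upper bounds hold however the site breaks ties.
\end{theorem}

The reason is that competition flattens $p$ over the middle range of utilities but leaves $p'(0)=q'(0)$ unchanged. Turning a poor match into a good one then earns the site little, while giving a neglected user a token match still pays. For $q(u)=u(1-u)$, a monopolist always delivers more than $47\%$ of the optimal welfare. Under strong competition, the guarantee tends to zero even with two users. The bad weights depend on $\epsilon$, so this does not conflict with the simulations on random weights in~\cite{AERCR}.

\section{Related Work}

The model and the bound~\eqref{eq:old} are due to Abeliuk et al.~\cite{AERCR}, who adapted the price of anarchy of Koutsoupias and Papadimitriou~\cite{KP}. Their proof combines the KKT conditions with a threshold on marginal engagement. We also start from first-order optimality, but use no threshold in the concave case. We know of no later improvement of~\eqref{eq:old}. Kishimoto et al.~\cite{Kish} design ranking algorithms for concave retention curves on matching platforms and evaluate them empirically.

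The closest mathematical literature concerns the price of fairness. Bertsimas, Farias and Trichakis bound the welfare lost by proportional and max-min fairness~\cite{BFT11}, and by $\alpha$-fairness~\cite{BFT12}, over convex utility sets. Cao, Ding and Granot~\cite{CDG} give tight bounds for the first two criteria. From this line of work we take the idea of replacing the feasible set by a supporting half-space. Those results concern specific fairness objectives and prescribed maximum utilities, whereas the functions $\pi_i$ here are general, user-specific and non-monotone.

Theorem~\ref{t:exact} is also in the spirit of Roughgarden's theorem that very simple networks are the worst for selfish routing~\cite{Rough}, and of the reduction from networks to a single link by Johari and Tsitsiklis~\cite{JT}. The use of a variational inequality to bound inefficiency follows Correa, Schulz and Stier-Moses~\cite{CSS}.

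\section{Discussion and Open Problems}

Under (A1)--(A3), the offline price of anarchy is now known exactly. In large markets it is governed by the ratio between the marginal engagement of a partly satisfied user and that of a neglected one. The analysis of competition shows why this ratio matters: an intervention can move the site's favorite utility level close to $1$ and still ruin the worst-case guarantee.

Several questions remain. For competing sites, we have not determined the leading constant when $m$ is fixed, nor treated users with different return functions. Our results are offline, and the Supplementary Text shows that the greedy online policy has no positive guarantee without further assumptions. It would also be interesting to find the exact price of anarchy when both sides of the market decide whether to return.

\section*{Supplementary Information}

\subsection*{Supplementary Proofs}

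We state the decomposition in a form that also serves the non-concave case. Let $\bl=(\ell_1,\dots,\ell_m)$, where each $\ell_i:[0,b_i]\to[0,\infty)$ is non-increasing, $b_i>0$ and $\ell_i(0)>0$. Define $Z$ and $P(\bl)$ by~\eqref{eq:Z} and~\eqref{eq:P}, with $\ell_i$ and $b_i$ in place of $g_i$ and $a_i$. Since $Z(\by)\ge|\by|$, any nonzero $\by$ with $|\by|\le1$ shows that $P(\bl)\le1$. Multiplying all the $\ell_i$ by one positive constant does not change $P(\bl)$.

\begin{lemma}\label{l:split}
If $\bu\in\prod_i[0,b_i]$ and $\bz\in[0,1]^m$ satisfy $\sum_i\ell_i(u_i)(z_i-u_i)\le0$, then $|\bu|\ge P(\bl)\,|\bz|$.
\end{lemma}

\begin{proof}
Write $P=P(\bl)$. We first note that for $\by\in\prod_k[0,b_k]$, $t\in[0,1]$ and any index $i$,
\begin{equation}\label{eq:star}
\sum_k y_k\ell_k(y_k)\ge t\,\ell_i(y_i)\quad\Longrightarrow\quad|\by|\ge Pt .
\end{equation}
Indeed, if $\by\ne\mathbf0$, the hypothesis gives $\min\{1,Z(\by)\}\ge t$. If $\by=\mathbf0$, it forces $t=0$.

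Let $A=\{i:z_i>u_i\}$ be the set of users who prefer $\bz$. If $A$ is empty, the lemma follows from $P\le1$. Otherwise, put
\[
d_i=\ell_i(u_i)(z_i-u_i)\ \ (i\in A),\qquad D=\sum_{i\in A}d_i,\qquad e_k=u_k-z_k\in[0,u_k]\ \ (k\notin A).
\]
The hypothesis says that $D\le\sum_{k\notin A}e_k\ell_k(u_k)$. Choose $\theta_i\ge0$ for $i\in A$ such that $\sum_{i\in A}\theta_i=1$ and $d_i=\theta_iD$.

We charge a share $\theta_i$ of every surplus $e_k$ to user $i\in A$. That is, we consider the vector $\by$ with $y_i=u_i$, with $y_k=\theta_ie_k$ for $k\notin A$, and with zeros elsewhere. Since $y_k\le u_k$ and $\ell_k$ is non-increasing,
\[
\sum_k y_k\ell_k(y_k)\ \ge\ u_i\ell_i(u_i)+\theta_i\sum_{k\notin A}e_k\ell_k(u_k)\ \ge\ u_i\ell_i(u_i)+d_i\ =\ z_i\ell_i(y_i).
\]
By~\eqref{eq:star}, $u_i+\theta_i\sum_{k\notin A}e_k\ge Pz_i$. Summing over $i\in A$ gives
\[
|\bu|-\sum_{k\notin A}z_k\ \ge\ P\sum_{i\in A}z_i ,
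\]
and the lemma follows from $P\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:exact}}]
The two inequalities are the following claims.

\begin{claim}
If $U$ and $\widehat\bu$ are as in the theorem, then $|\widehat\bu|\ge P(\bg)|\bz|$ for all $\bz\in U$. In particular, $\PoA(\bq)\ge P(\bg)$.
\end{claim}

We have $\widehat u_i\le a_i$ for all $i$, since otherwise lowering $\widehat u_i$ to $a_i$ would be feasible and would increase the objective. The segment from $\widehat\bu$ to $\bz$ lies in $U$, so optimality gives $\sum_i g_i(\widehat u_i)(z_i-\widehat u_i)\le0$. Now apply Lemma~\ref{l:split}. The utility vectors achievable under~\eqref{eq:feas} form a polytope in $[0,1]^m$. It is downward closed because each row of $\bx$ can be scaled down. This proves the claim.

\begin{claim}
For every nonzero $\by\in\prod_i[0,a_i]$ there is an instance, with positive weights for only one woman, whose welfare ratio is at most $|\by|/\min\{1,Z(\by)\}$.
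\end{claim}

Suppose first that $Z(\by)=\infty$, so that $y_i=a_i$ for some $i$. Let $w_{i1}=1$ and let all other weights be zero. The selfish site chooses $u_i=a_i$, and the ratio is $a_i\le|\by|$.

Suppose next that $1<Z(\by)<\infty$. The function $\theta\mapsto Z(\theta\by)$ is continuous on $(0,1]$ and tends to $0$ as $\theta\to0$. We may therefore replace $\by$ by a smaller vector $\theta\by$ with $Z(\theta\by)=1$.

It remains to treat $Z(\by)\le1$. Put $\sigma=\sum_i y_ig_i(y_i)>0$ and
\[
w_{i1}=\frac{\sigma}{g_i(y_i)},\qquad x_{i1}=\frac{y_ig_i(y_i)}{\sigma},
\]
with all other entries zero. Then $\OPT(\bw)=\max_iw_{i1}=Z(\by)\le1$. Also $\sum_ix_{i1}=1$, and $\bx$ yields the utilities $\by$. Any feasible $\bx'$, with utilities $\bu$, satisfies
\[
\sum_i g_i(y_i)u_i=\sigma\sum_ix'_{i1}\le\sigma=\sum_ig_i(y_i)y_i .
\]
By strict concavity, $\by$ is the unique selfish optimum. The ratio is thus $|\by|/Z(\by)$, which proves the claim and the theorem.
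\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:large}}]
Put $\psi_k(t)=1-g_k(t)/H$. On $[0,a_k]$ this function is strictly increasing and takes values in $[0,1]$.

\emph{Part (a).} Let $\by$ be admissible in~\eqref{eq:P}, and let $i$ minimize $g_i(y_i)$. Put
\[
v=y_i,\qquad Y=|\by|-v,\qquad z=\min\{1,Z(\by)\},\qquad E=\sum_{k\ne i}y_k\psi_k(y_k)\ge0 .
\]
The definition of $Z$ gives $z\,g_i(v)\le v\,g_i(v)+H(Y-E)$. Hence
\[
|\by|\ \ge\ v+(z-v)\frac{g_i(v)}H+E\ =\ zF_i(v)+(1-z)\,v\,\psi_i(v)+E .
\]
Since $0<z\le1$, we obtain
\begin{equation}\label{eq:slack}
\frac{|\by|}{z}\ \ge\ F_i(v)+(1-z)\,v\,\psi_i(v)+E .
\end{equation}
By Theorem~\ref{t:exact}, $\PoA(\bq)\ge\Gamma$.

Next, $F_i(v)\ge\max\{v,g_i(v)/H\}$ for all $i$ and all $v\in[0,a_i]$. If $v\ge L$, this exceeds $L/2$. If $v<L$, then $g_i(v)>c=HL/2$, and again $F_i(v)>L/2$. The minimum in~\eqref{eq:Gamma} is attained, so $\Gamma>L/2$.

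\emph{Part (b).} Copying users does not change $\Gamma$, so the lower bound follows from (a). Let $(i,v)$ attain the minimum in~\eqref{eq:Gamma}, and put $Y^*=\Gamma-v=(1-v)g_i(v)/H$. Choose $j$ with $g_j(0)=H$. Then $\psi_j(t)=\lambda_jt+o(t)$ as $t\to0$, where $\lambda_j=2H-q_j''(0)/H$.

For large $r$, the intermediate value theorem gives $Y\in[Y^*,2Y^*]$ with
\[
Y\left(1-\psi_j\!\left(\frac Y{r-1}\right)\right)=Y^* .
\]
This solution satisfies $Y=Y^*+\lambda_j(Y^*)^2/r+o(1/r)$. Let $\by$ assign $v$ to one copy of $i$, assign $Y/(r-1)$ to each of $r-1$ other users who are copies of $j$, and be zero elsewhere. Then $\by\neq\mathbf 0$, and the numerator of $Z(\by)$ is $v\,g_i(v)+HY^*=g_i(v)$. So $Z(\by)\ge1$, and Theorem~\ref{t:exact} gives
\begin{equation}\label{eq:rate}
\PoA(\bq^{(r)})\le v+Y=\Gamma+\frac{\lambda_j(\Gamma-v)^2}{r}+o\!\left(\frac1r\right).
\end{equation}

\emph{Part (c).} The upper bound is~\eqref{eq:rate} with $r=m$ and $v=v^*$. For the lower bound, choose for each $m$ a vector $\by$ whose value in~\eqref{eq:P} is within $1/m^2$ of the infimum. Define $i,v,Y,z,E$ as in (a). By (b), $|\by|/z\to\Gamma$. Pass to a subsequence that attains $\liminf m(\PoA(\bq)-\Gamma)$ and along which $v$ converges to some $\bar v$. By~\eqref{eq:slack},
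\[
F(\bar v)=\Gamma,\qquad (1-z)\,v\,\psi(v)\to0,\qquad E\to0 .
\]
Since $F(0)=1>a=F(a)$, we have $0<\bar v\le v^*$. Hence $z\to1$, and so $Y\to\Gamma-\bar v\ge\Gamma-v^*\ge0$.

The function $t\psi(t)$ is strictly increasing, so $E\to0$ implies $\max_{k\ne i}y_k\to0$. By the Cauchy--Schwarz inequality,
\[
E\ \ge\ (\lambda-o(1))\sum_{k\ne i}y_k^2\ \ge\ (\lambda-o(1))\frac{Y^2}{m-1}\ \ge\ \frac{\lambda(\Gamma-v^*)^2-o(1)}{m}.
\]
Substituting into~\eqref{eq:slack} completes the proof.
\end{proof}

The next lemma extends our lower bound to non-concave objectives. It uses the matching structure, and it needs to control the objective only at small utilities.

\begin{lemma}\label{l:local}
Let $p_1,\dots,p_m$ be differentiable on $[0,1]$, and let $\tau\in(0,1]$ and $\kappa\ge1$. Suppose that $\ell_i\le p_i'\le\kappa\ell_i$ on $[0,\tau]$, where each $\ell_i:[0,\tau]\to(0,\infty)$ is non-increasing. Then every maximizer of $\sum_ip_i(u_i)$ subject to~\eqref{eq:feas} satisfies
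\[
|\widehat\bu|\ \ge\ \min\{\tau/2,\ P(\bl)/\kappa\}\cdot\OPT(\bw).
\]
\end{lemma}

\begin{proof}
Let $\rho$ denote this minimum. Let $\widehat\bx$ be the maximizer, and let $\bx^*$ maximize welfare. Put $R=\{i:\widehat u_i>\tau\}$ and $c_j=\sum_{i\in R}\widehat x_{ij}$. Define a feasible $\bx'$ by
\[
x'_{ij}=\widehat x_{ij}\ \ (i\in R),\qquad x'_{ij}=(1-c_j)x^*_{ij}\ \ (i\notin R),
\]
and let $\bz$ be its utility vector. Deleting the rows in $R$ from $\bx^*$ costs at most $|R|$ in welfare. Scaling its columns costs at most $\sum_jc_j\le|R|$. Hence $\sum_{i\notin R}z_i\ge\OPT(\bw)-2|R|$.

The users in $R$ are unaffected along the segment from $\widehat\bx$ to $\bx'$. Optimality therefore gives $\sum_{i\notin R}p_i'(\widehat u_i)(z_i-\widehat u_i)\le0$, and so
\[
\sum_{i\notin R}\ell_i(\widehat u_i)\left(\frac{z_i}{\kappa}-\widehat u_i\right)\le0 .
\]
Apply Lemma~\ref{l:split} to $\widehat\bu$ and $\bz/\kappa$, with their coordinates in $R$ set to zero. This gives
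\[
\sum_{i\notin R}\widehat u_i\ \ge\ \rho\sum_{i\notin R}z_i\ \ge\ \rho\,(\OPT(\bw)-2|R|).
\]
Adding $\sum_{i\in R}\widehat u_i\ge\tau|R|\ge2\rho|R|$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:comp}}]
Put $k=m-1$ and $H=q'(0)$, so that $\epsilon=H\eta$. In this proof, $o(1)$ refers to $\epsilon\to0$ and is uniform in $m$ and $n$. We have
\begin{equation}\label{eq:Phi}
\max\left\{3(\eta/2)^{2/3},\ 2\sqrt{\eta/k}\right\}\ \le\ \Phi\ \le\ 3(\eta/2)^{2/3}+2\sqrt{\eta/k}.
\end{equation}
The lower bound follows by minimizing $Y+\eta/\sqrt Y$ and $\eta/\sqrt Y+\sqrt Y/k$ separately. The upper bound follows by taking $Y=\min\{(\eta/2)^{2/3},\eta k\}$. Consequently,
\begin{equation}\label{eq:small}
\Phi=o(1),\qquad \eta/\Phi=o(1),\qquad \Phi^2/\eta\le4/k+o(1).
\end{equation}

Differentiating~\eqref{eq:p} gives
\begin{equation}\label{eq:dp}
p'(u)=\frac{q'(u)+q(u)^2/\epsilon}{\bigl(1+q(u)+q(u)(1-u)/\epsilon\bigr)^2}.
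\end{equation}
Uniformly on $[0,2\Phi]$, we have $q'(u)=(1+o(1))H$ and $q(u)=(1+o(1))Hu$. Thus the denominator in~\eqref{eq:dp} is $(1+o(1))(1+u/\eta)^2$. Also $q(u)\le Hu$, so $q(u)^2/\epsilon\le4H\Phi^2/\eta$ on this interval. With $\ell(u):=H\eta^2/(\eta+u)^2$, it follows that
\begin{equation}\label{eq:sandwich}
(1-o(1))\,\ell(u)\ \le\ p'(u)\ \le\ (1+o(1))\left(1+\frac{4\Phi^2}{\eta}\right)\ell(u)\qquad(0\le u\le2\Phi).
\end{equation}

\begin{claim}\label{c:lower}
For $\bl=(\ell,\dots,\ell)$ on $[0,2\Phi]$, we have $P(\bl)\ge(1-o(1))\Phi$.
\end{claim}

Let $\by\ne\mathbf0$ be admissible. Put $S=|\by|$, and assume that $v=y_1$ is its largest coordinate. With $h(t)=t/(\eta+t)^2$,
\[
Z(\by)=v+(\eta+v)^2\sum_{i\ge2}h(y_i).
\]
If $S\ge\Phi-\eta$, then $S/\min\{1,Z(\by)\}\ge(1-o(1))\Phi$. If $S\le\eta$, then $Z(\by)\le4S$, and the ratio is at least $1/4$, which exceeds $\Phi$ for small $\epsilon$. So assume that $\eta<S<\Phi-\eta$.

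The function $h$ is largest at $\eta$ and is concave on $[0,\eta]$. Put $Y=\sum_{i\ge2}\min\{y_i,\eta\}\le S-v$. Jensen's inequality and the definition of $\Phi$ give
\[
\sum_{i\ge2}h(y_i)\ \le\ k\,h(Y/k)\ =\ \frac{Y}{(\eta+Y/k)^2}\ \le\ \frac1{(\Phi-Y)^2}.
\]
Since $\eta+v\le\Phi-Y$, we have $\frac{\eta+v}{\Phi-Y}\le\frac{\eta+v+Y}{\Phi}\le\frac{\eta+S}\Phi$. Therefore
\[
Z(\by)\ \le\ S+\frac{S\,(S+2\eta+\eta^2/S)}{\Phi^2}\ \le\ \frac S\Phi\left(\Phi+1+\frac{2\eta}\Phi\right)\ =\ (1+o(1))\frac S\Phi ,
\]
which proves the claim.

\begin{claim}\label{c:upper}
Fix $z,\gamma\in(0,1)$. For all $\epsilon$ below a threshold depending only on $q$, $z$ and $\gamma$, the following holds. If
\begin{equation}\label{eq:cond}
z\left(1+\frac{\Phi^2}{\eta(1-z)^2}\right)\le\gamma ,
\end{equation}
then there is an instance in which every selfish optimum has welfare at most $(\Phi/z)\OPT(\bw)$.
\end{claim}

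Let $Y$ attain the minimum defining $\Phi$, and put $B=(\eta+Y/k)/\sqrt Y$, so that $Y+B=\Phi$. For small $\epsilon$, both $Y$ and $B$ are below $z$. Set $w_{11}=z$ and $w_{i1}=Y$ for $i\ge2$, with all other weights zero. Then $\OPT(\bw)=z$, and the users $i\ge2$ receive total utility at most $Y$. It suffices to show that $\widehat u_1\le B$ in every selfish optimum $\widehat\bx$.

Suppose that $\widehat u_1>B$. Take probability $\delta=(\widehat u_1-B)/z$ away from user $1$. Give it to users $i\ge2$ with $\widehat x_{i1}<1/k$, without raising any of them above $1/k$. This is possible because
\[
\sum_{i\ge2}\max\{0,1/k-\widehat x_{i1}\}\ \ge\ 1-\sum_{i\ge2}\widehat x_{i1}\ \ge\ \widehat x_{11}\ \ge\ \delta .
\]
We may assume that $\widehat\bx$ uses only the first woman, so the new assignment is feasible. The utilities of the recipients stay in $[0,Y/k]$. By~\eqref{eq:sandwich}, their engagement increases by at least
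\begin{equation}\label{eq:gain}
(1-o(1))\,\delta\,Y\ell(Y/k)=(1-o(1))\,\delta\,\frac{H\eta^2}{B^2}.
\end{equation}

To bound the loss for user $1$, let $u\in[B,z]$. Concavity gives $q'(u)\le q(u)/u$ and $q(u)\ge(1-u)q(B)$. By~\eqref{eq:dp},
\[
p'(u)\ \le\ \frac{\epsilon^2}{u\,q(u)(1-u)^2}+\frac{\epsilon}{(1-u)^2}\ \le\ \frac{\epsilon^2}{q(B)\,u(1-u)^3}+\frac\epsilon{(1-z)^2}.
\]
The function $u(1-u)^3$ first increases and then decreases. As $z$ is fixed and $B=o(1)$, its minimum on $[B,z]$ is attained at $B$ for small $\epsilon$. Using $q(B)=(1+o(1))HB$, we find that the engagement of user $1$ falls by at most
\[
\delta z\max_{u\in[B,z]}p'(u)\ \le\ \delta z\,\frac{H\eta^2}{B^2}\left(1+o(1)+\frac{B^2}{\eta(1-z)^2}\right)\ \le\ (\gamma+o(1))\,\delta\,\frac{H\eta^2}{B^2}.
\]
The last step uses $B\le\Phi$ and~\eqref{eq:cond}. For small $\epsilon$ this loss is less than the gain~\eqref{eq:gain}, contradicting optimality. The claim follows.

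\medskip
We now combine the claims. Apply Lemma~\ref{l:local} with $\tau=2\Phi$ and the bounds~\eqref{eq:sandwich}. By Claim~\ref{c:lower} and~\eqref{eq:small},
\begin{equation}\label{eq:final}
\PoA_\epsilon\ \ge\ \frac{(1-o(1))\,\Phi}{1+16/k}.
\end{equation}
For small $\epsilon$ this is at least $\Phi/20$. Also $\Phi^2/\eta\le5$ for small $\epsilon$, so~\eqref{eq:cond} holds with $z=1/10$ and $\gamma=3/4$. Thus $\PoA_\epsilon\le10\,\Phi$. Together with~\eqref{eq:Phi}, this proves (a).

If $\epsilon\to0$ and $m\to\infty$, then $\Phi^2/\eta\to0$. For every fixed $z<1$, condition~\eqref{eq:cond} eventually holds with $\gamma=(1+z)/2$. So $\limsup\PoA_\epsilon/\Phi\le1$, while~\eqref{eq:final} gives $\liminf\PoA_\epsilon/\Phi\ge1$. If also $m\epsilon^{1/3}\to\infty$, then $\sqrt{\eta/k}=o(\eta^{2/3})$, and~\eqref{eq:Phi} gives $\Phi=(3+o(1))(\eta/2)^{2/3}$. This proves (b).
\end{proof}

\subsection*{Supplementary Text -- The Online Model}

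Theorem~2 in the arXiv version of~\cite{AERCR} asserts the bound~\eqref{eq:old} also for a greedy online policy. This policy irrevocably gives each arriving user the assignment that maximizes his engagement, subject to the remaining capacities. The assertion does not hold as stated.

Take two users and one woman, with $w_{11}=\delta<a_1$ and $w_{21}=1$, and let user $1$ arrive first. Since $\pi_1$ is strictly increasing on $[0,\delta]$, the greedy policy sets $x_{11}=1$, and nothing remains for user $2$. The welfare is $\delta$ while the optimum is $1$, and $\delta$ can be arbitrarily small. Hence no analogue of Theorems~\ref{t:exact} and~\ref{t:large} with a positive constant holds for this policy. The offline bound~\eqref{eq:old} is unaffected, and it follows from Theorem~\ref{t:large}(a).

\end{document}
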